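# Single-Head Attention, Shared Codebooks, and Exact Approximation Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of approximation of one softmax attention head preceded by a linear layer, the model that Liu, Hu, Song and Liu proved universal. Let the input have $m=dn\ge3$ entries, and let the head have dimension $r$ and act on $N$ tokens. On the Hölder ball of any order $s>0$, the best worst-case error in every $L_p$-norm, $1\le p\le\infty$, is
$$\Theta\big((N\min\{r,N\}\log N)^{-s/m}\big).$$
Here keys and queries are unrestricted, and values and output weights may be as large as $e^N$. With no restriction on weights or dimensions, accuracy $\epsilon$ takes exactly $\Theta(\epsilon^{-m/(2s)}/\sqrt{\log(1/\epsilon)})$ tokens. This is less than the square root of what partition-based constructions use. The upper bound extends to every continuous target through its modulus of smoothness. The main idea is to store a codebook in the keys and let all queries share it.

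## 1 Introduction

We find how large a single attention head must be to approximate a sequence-to-sequence map to a given accuracy. Our upper and lower bounds agree up to constants, including the logarithmic factor.

Liu, Hu, Song and Liu [1] showed that one head, placed after a linear layer, approximates every continuous $f:\mathbb R^{d\times n}\to\mathbb R^{d\times n}$ uniformly on compact sets. Their head selects the grid point nearest to the input and returns a stored value. For a Lipschitz target on a cube of dimension $m=dn$, both the number of tokens and the embedding dimension are of order $\epsilon^{-m}$. The construction gains nothing from higher smoothness and comes with no lower bound. It also uses only $n$ of the $N$ columns of the attention matrix.

We keep their architecture and use a constant fraction of the columns. The table gives orders of magnitude for accuracy $\epsilon$.

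| | Smoothness | Tokens $N$ | Head dim. | Embedding dim. | Optimality |
|---|---|---|---|---|---|
| [1] | $s=1$ | $\epsilon^{-m}$ | $n+2$ | $N+1$ | no lower bound |
| Here, narrow head | any $s>0$ | $\epsilon^{-m/s}/\log\frac1\epsilon$ | $1$ | $d+2$ | sharp for values and output weights $\le e^N$ |
| Here, wide head | any $s>0$ | $\epsilon^{-m/(2s)}/\sqrt{\log\frac1\epsilon}$ | $N$ | $2N+d$ | sharp for all weights |

**Contributions.**

- **Attention as a shared codebook.** A scalar query can select and evaluate a function stored in the keys. A pair of wider queries can multiply a stored function by one that they carry.
- **A quantitative universal approximation theorem.** Theorem 4.1 bounds the error for every continuous target, every number of tokens and every head dimension.
- **Matching lower bounds.** Theorem 4.2 shows that this bound is optimal on all Hölder classes. It does not assume that the weights depend continuously on the target.
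- **Cross-attention.** Theorem 4.4 gives the same square-root saving for cross-attention, optimal up to a logarithmic factor.

**Organization.** Section 2 fixes the model. Section 3 presents the codebook mechanisms, Section 4 the rates, and Section 5 the resulting network sizes. The appendix contains the full proofs.

### Related Work

**Approximation by attention alone.** The closest work is [1]. Hu et al. [2] prove universality of other attention-only models by interpolation. Petrov et al. [3] and Hsu and Lai [4] obtain rates for a prompted head by kernel smoothing, with one token per support point.

**Rates for Transformers with feed-forward layers.** Shi and Liao [5] use a softmax partition of unity in two blocks, with $O(\epsilon^{-m/s})$ tokens and parameters for $s\le1$. Lai and Sun [6] and de Feo [7] obtain error $O(W^{-s/m})$ with $W$ parameters at higher smoothness, and [7] proves this optimal under continuous parameter selection. Lower bounds without that assumption, such as [8], do not match the known upper bounds; see [7, §1.2]. Networks of growing depth can achieve better exponents in $W$ [9]. Our claims of optimality concern one head.

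**Origins of the techniques.** Saving a logarithm by tabulating all short blocks is Lupanov's idea [10]. Encoding of quantized coefficients appears in ReLU approximation [9, 11, 12], and [11] gains a logarithm there. We also borrow discrepancy arguments for trigonometric polynomials [13, 14] and Gaussian quasi-interpolation [15]. Our lower bound uses the exponential substitution of Bartlett and Williamson [16] and the cell counting of [17]. The latter was applied to hard attention in [18]. Related lower bounds for sigmoid networks are in [19, 20]. The new ingredients are the two attention mechanisms of Section 3, through which a single head attains the counting bound.

## 2 Preliminaries

**Notation.** Put $m=dn$. We identify $Z\in[0,1]^{d\times n}$ with $x=(x_1,x')\in\Omega=[0,1]^m$, where $x'\in\mathbb R^{m-1}$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the largest absolute entry. For matrix-valued $f$, $\|f\|_{L_p}$ is the $L_p(\Omega)$-norm of $\|f(\cdot)\|_\infty$. Degrees of approximating polynomials are counted in each variable separately. Constants $c,C>0$, and those implicit in $\asymp$, depend only on $d,n$ and the smoothness indices $k,s,\sigma$.

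The modulus of smoothness of order $k$ is
$$\omega_k(f,\delta)=\sup\{\|\Delta_h^kf(x)\|_\infty:\ |h|\le\delta,\ x,x+kh\in\Omega\},$$
where $\Delta_hf(x)=f(x+h)-f(x)$. It satisfies $\omega_k(f,\lambda\delta)\le(1+\lambda)^k\omega_k(f,\delta)$.

Write $s=j+\alpha$ with $j\in\mathbb Z_{\ge0}$ and $0<\alpha\le1$. The Hölder ball $\mathcal H^s$ consists of the maps $\Omega\to\mathbb R^{d\times n}$ whose derivatives up to order $j$ are bounded by $1$, and whose derivatives of order $j$ are $\alpha$-Hölder with constant $1$. On this ball, $\omega_{j+1}(f,\delta)\le C\delta^s$.

**The model.** As in [1], let
$$\mathrm{Linear}(Z)=\sum_hA_hZA_h'+A_0\in\mathbb R^{D\times N},\qquad \mathrm{Attn}(X)=W_VX\,\mathrm{Softmax}\big((W_KX)^\top W_QX\big)W_O.$$
Softmax acts on columns, $W_K,W_Q\in\mathbb R^{r\times D}$, and $W_O\in\mathbb R^{N\times n}$. We take $W_V\in\mathbb R^{d\times D}$, as the proofs in [1] do. Then $F=\mathrm{Attn}\circ\mathrm{Linear}$ has the form
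$$F(x)=\sum_{j=1}^N\frac{\sum_{i=1}^NV_i(x)\,e^{\langle K_i(x),Q_j(x)\rangle}}{\sum_{i=1}^Ne^{\langle K_i(x),Q_j(x)\rangle}}\;O_j^\top. \tag{1}$$
The keys $K_i\in\mathbb R^r$, queries $Q_j\in\mathbb R^r$ and values $V_i\in\mathbb R^d$ are affine in $x$. The output weights $O_j\in\mathbb R^n$ are constant.

Conversely, every map (1) is realized with $D=2r+d$. Every affine map is a Linear layer, as one sees by taking multiples of matrix units for $A_h,A_h'$. So we may let token $i$ be $(K_i,Q_i,V_i)$ and let $W_K,W_Q,W_V$ be coordinate projections. This realization has $\Theta(Nr)$ free parameters.

Let $\mathcal A(N,r,B)$ be the set of maps (1) with $\|V_i(x)\|_\infty\le B$ on $\Omega$ and $\|O_j\|_\infty\le B$. We allow $B=\infty$. The set grows with $r$, by zero padding. Define
$$\mathcal E_p(N,r,B)=\sup_{f\in\mathcal H^s}\ \inf_{F\in\mathcal A(N,r,B)}\|f-F\|_{L_p}.$$

**Classical tools.** We use five known results.

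- **(T1) Jackson** [21]. A $2\pi$-periodic function of $W^k_\infty$-norm at most $1$ is uniformly within $CU^{-k}$ of a trigonometric polynomial of degree at most $U$. On a fixed cube, a function with Hölder norm of order $s$ at most $1$ is within $CP^{-s}$ of an algebraic polynomial of degree less than $P$.
- **(T2) Bernstein** [21]. A trigonometric polynomial $T$ of degree at most $U$ satisfies $\sup|\partial_iT|\le U\sup|T|$.
- **(T3) Smoothing and extension** [22, 23]. Let $f:\Omega\to[-1,1]$ be continuous and $0<\delta\le1$. Some $g\in W^k_\infty(\mathbb R^m)$ satisfies $\|f-g\|_{L_\infty}+\delta^k\|g\|_{W^k_\infty(\mathbb R^m)}\le C(\omega_k(f,\delta)+\delta^k)$.
- **(T4) Discrepancy rounding** [13, 24]. Let $A\in[-1,1]^{q'\times q}$ with $q\le q'$. For every $v\in\mathbb R^q$, some $z\in\mathbb Z^q$ has $\|z-v\|_\infty\le1$ and $\|A(z-v)\|_\infty\le C\sqrt{q'}$.
- **(T5) Warren's bound** [25, 26]. A list of $q$ real polynomials of total degree at most $\Delta$ in $W$ variables takes at most $(8e\Delta q)^W$ sign vectors in $\{-1,0,1\}^q$.

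## 3 Attention as a Shared Codebook

All queries see the same keys. A list of functions stored in the keys is therefore paid for once and can be used $N$ times. If the list has $N^c$ entries, choosing one conveys about $\log N$ bits.

### 3.1 A Scalar Query Evaluates a Stored Function

**Proposition 3.1 (Lookup).** Let $\sigma\ge1$ be an integer. Let $\Psi:\mathbb R^2\to\mathbb R^d$ be smooth, with all derivatives of orders $0,\dots,\sigma$ bounded by $\Lambda$. There are $N$ scalar affine keys and constant values with $\|V_i\|_\infty\le\Lambda C^{\sqrt N}$ such that
$$\Big\|\frac{\sum_iV_ie^{K_i(x)q}}{\sum_ie^{K_i(x)q}}-\Psi(x_1,q)\Big\|_\infty\le C\Lambda N^{-\sigma/2}\qquad(x\in\Omega,\ q\in[1,2]).$$

We will cut $[1,2]$ into windows, one per codebook entry. The window containing $q$ selects the entry, and the position inside the window supplies its argument. The proof is in Appendix A.1.

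### 3.2 Two Queries Multiply by a Stored Function

Fix positive integers $b,\rho,\Gamma$ and a codebook of functions
$$G_\kappa(x_1)=\sum_{y\in Y_\kappa}e^{-\lambda_\kappa(x_1-y)^2},\qquad\kappa=1,\dots,\Gamma,$$
where $\lambda_\kappa>0$ and $Y_\kappa\subset\mathbb R$ has at most $b$ points. A *pack* is a map
$$x\mapsto w\,G_\kappa(x_1)\sum_{i=1}^{\rho'}e^{-\lambda_\kappa|x'-z_i|^2}\;e_ae_c^\top,$$
with $w\in\mathbb R$, $\rho'\le\rho$, $z_i\in\mathbb R^{m-1}$, $a\in[d]$ and $c\in[n]$.

**Proposition 3.2 (Multiplication).** Suppose $r\ge d\rho+m+3$ and $N\ge\max\{2J,\ d\rho+b\Gamma+1\}$. Let $W\ge1$ and $0<\eta\le1$. Every sum of $J$ packs with coefficients $|w|\le W$ is uniformly within $2WN^4\eta$ of a member of $\mathcal A(N,r,WN^2/\eta)$.

The softmax numerator carries the sum over $i$, and $G_\kappa$ enters as a small perturbation of the denominator. Subtracting an unperturbed column isolates the product. The proof is in Appendix A.2.

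## 4 Single-Head Attention Attains the Exact Approximation Order

### 4.1 Self-Attention

**Theorem 4.1 (Upper Bound).** Let $m\ge3$, $k\ge1$, $N\ge2$ and $r\ge1$. Put
$$\delta=\big(N\min\{r,N\}\log N\big)^{-1/m}.$$
For every continuous $f:\Omega\to\mathbb R^{d\times n}$ with $\|f\|_{L_\infty}\le1$, there is $F\in\mathcal A(N,r,e^N)$ such that
$$\|f-F\|_{L_\infty}\le C\big(\omega_k(f,\delta)+\delta^k\big).$$

**Overview of the proof.** Appendix B.1 carries out four steps.

1. Split $f$ into dyadic frequency layers, up to frequency $M\asymp1/\delta$.
2. Round each layer. The layer $t$ steps below the finest needs $O(1+t)$ bits per coefficient, so the total is $O(M^m)$ bits.
3. Group coefficients into blocks of length $b\asymp\log N$, and store all possible blocks in the keys.
4. Let each query, or pair of queries, produce about $\min\{r,N\}$ blocks. This is possible when $M^m/b\le cN\min\{r,N\}$.

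**Theorem 4.2 (Lower Bound).** For all $m\ge1$, $s>0$, $N\ge2$, $r\ge1$ and $3\le B\le\infty$,
$$\mathcal E_1(N,r,B)\ge c\,\big(\min\{N^2\log N,\ Nr\log(N\log B)\}\big)^{-s/m}.$$

The proof, in Appendix B.2, counts in two ways the sign patterns that (1) can produce on a grid.

**Corollary 4.3 (Exact Order).** Let $m\ge3$, $s>0$ and $1\le p\le\infty$. Uniformly in $N\ge2$ and $r\ge1$,
$$\mathcal E_p(N,r,e^N)\asymp\big(N\min\{r,N\}\log N\big)^{-s/m},\qquad \inf_{r\ge1}\mathcal E_p(N,r,\infty)\asymp(N^2\log N)^{-s/m}.$$

*Proof.* We have $\mathcal E_1\le\mathcal E_p\le\mathcal E_\infty$. Apply Theorem 4.2, and Theorem 4.1 with $k=\lceil s\rceil$. For the second upper bound take $r=N$. ∎

### 4.2 Cross-Attention

In cross-attention, the keys and values in (1) are affine in one input $x\in\Omega$. The queries are affine in a second input $y\in\Omega$.

**Theorem 4.4.** Let $m\ge1$, $s>0$, $N\ge2$ and $1\le p\le\infty$. Consider cross-attention with $N$ tokens, arbitrary head dimension and arbitrary weights. Its best worst-case $L_p$ error on the Hölder ball of order $s$ on $\Omega\times\Omega$ lies between
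$$cN^{-s/m}(\log N)^{-s/(2m)}\quad\text{and}\quad CN^{-s/m}.$$

For Lipschitz targets, $O(\epsilon^{-m})$ tokens therefore suffice. The cross-attention construction in [1] uses order $\epsilon^{-2m}$. The proof is in Appendix B.3.

## 5 Consequences for Network Size

Let $m\ge3$, and ask for accuracy $\epsilon\to0$ on all of $\mathcal H^s$. Inverting Corollary 4.3 gives two statements.

- **Tokens.** Over all dimensions and weights, the least sufficient $N$ is $\Theta\big(\epsilon^{-m/(2s)}/\sqrt{\log(1/\epsilon)}\big)$.
- **Parameters.** For $r\le N$ and $B=e^N$, it is necessary and sufficient, up to constants, that $Nr\ge\epsilon^{-m/s}/\log(1/\epsilon)$. Head dimension and token count can be exchanged freely in this range.

Continuous parameter selection requires order $\epsilon^{-m/s}$ parameters [27]. A discontinuous step, such as our rounding, is therefore needed for the logarithmic saving.

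Theorem 4.1 also strengthens the qualitative theorem of [1]: *head dimension $1$ and embedding dimension $d+2$ suffice for universality on every compact set.* To see this, extend the target continuously to a cube, rescale input and output, and let $N\to\infty$ with $r=1$. For $m\le2$, first add dummy input coordinates. The proof for $r=1$ does not use any relation between the input and output dimensions.

## 6 Concluding Remarks

A single head with $N$ tokens and dimension $r\le N$ can store and use order $Nr\log N$ bits about a smooth target. Sharing a codebook among the queries achieves this amount.

**Limitations.**

- The exact order is proved for $dn\ge3$. For cross-attention a logarithmic gap remains.
- When $r\ll N$, the matching lower bound assumes a bound $B$ on values and output weights. Its order is the same for $B=\exp(N^A)$ with any fixed $A\ge1$, but we do not settle $B=\infty$ in this range.
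- As in [1], the Linear layer and $W_O$ mix token positions.
- The constants are large, the constructions use large weights, and we make no claim about training.

**Future work.** It would be useful to remove the bound $B$ for narrow heads, and to find the exact order when all linear maps act token by token.

# Appendix

## A Proofs for Section 3

### A.1 Proof of Proposition 3.1

Let $P=\lfloor\sqrt N\rfloor$. Use the $P^2$ keys
$$K_{\alpha\beta}(x)=-\alpha-\beta(1+x_1),\qquad0\le\alpha,\beta<P.$$
Give the remaining tokens key $0$ and value $0$. Put
$$y=(e^{-q},e^{-q(1+x_1)})\in Y:=[e^{-4},e^{-1}]^2.$$
The attention output is $p(y)/S(y)$, where
$$p(y)=\sum_{\alpha,\beta}V_{\alpha\beta}\,y_1^\alpha y_2^\beta,\qquad S(y)=\zeta+\sum_{(\alpha,\beta)\ne(0,0)}y_1^\alpha y_2^\beta,\qquad\zeta=N-P^2+1.$$
On $Y$ we have $S\ge\zeta\ge1$. Comparison with the differentiated geometric series gives $\|S\|_{C^\sigma(Y)}\le C\zeta$. Hence
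$$g(y)=S(y)\,\Psi\Big(\frac{\log y_2}{\log y_1}-1,\ -\log y_1\Big)$$
satisfies $\|g\|_{C^\sigma(Y)}\le C\zeta\Lambda$. By (T1), we can choose the values so that $\|p-g\|_\infty\le C\zeta\Lambda P^{-\sigma}$ on $Y$. Dividing by $S$ gives the error bound.

It remains to bound the values. We have $\|p\|_\infty\le CN\Lambda$ on $Y$, so its tensor Chebyshev coefficients on $Y$ are at most $CN\Lambda$. By the three-term recurrence, the monomial coefficients of a shifted Chebyshev polynomial of degree $j$ have absolute sum at most $C^j$. Thus $\|V_{\alpha\beta}\|_\infty\le\Lambda C^{\sqrt N}$. ∎

### A.2 Proof of Proposition 3.2

Work in the head space $\mathbb R^{[d]\times[\rho]}\times\mathbb R^m\times\mathbb R^3$, and let $R>0$.

**Keys and values.** For each $(a,i)\in[d]\times[\rho]$, create a *slot token* with value $e_a/\eta$ and key
$$\big(e_{a,i};\ (0,x');\ \log\eta,\ 0,\ 0\big).$$
For each $\kappa$ and $y\in Y_\kappa$, create a *code token* with value $0$ and key
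$$\big(0;\ (x_1,0);\ \log\eta+2\lambda_\kappa yx_1-\lambda_\kappa y^2-R\kappa^2,\ 2R\kappa,\ -R\big).$$
The remaining $\zeta\ge1$ tokens have key $0$ and value $0$.

**Queries.** Take a pack with data $w,\kappa_0,(z_i),a,c$, and write $\lambda=\lambda_{\kappa_0}$. Define $A(x)\in\mathbb R^{[d]\times[\rho]}$ by
$$A_{a,i}(x)=2\lambda z_i\cdot x'-\lambda|z_i|^2\qquad(i\le\rho'),$$
with all other entries equal to $-R$. Give the pack two queries,
$$Q^{(\iota)}(x)=\big(A(x);\ -\lambda x;\ 1,\ \iota,\ \iota^2\big),\qquad\iota\in\{0,\kappa_0\}.$$
Unused queries have output weight $0$.

**Scores.** Slot $(a,i)$ with $i\le\rho'$ has score $\log\eta-\lambda|x'-z_i|^2$. Every other slot has score at most $-R$. Code token $(\kappa,y)$ has score
$$\log\eta-\lambda x_1^2+2\lambda_\kappa yx_1-\lambda_\kappa y^2-R(\kappa-\iota)^2.$$
This equals $\log\eta-\lambda(x_1-y)^2$ when $\kappa=\iota=\kappa_0$. Otherwise it tends to $-\infty$ as $R\to\infty$, uniformly on $\Omega$.

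**Output.** Put $G=G_{\kappa_0}(x_1)$ and $H=\sum_ie^{-\lambda|x'-z_i|^2}$. As $R\to\infty$, the two columns converge uniformly to
$$\frac{He_a}{\zeta+\eta H}\quad(\iota=0),\qquad\frac{He_a}{\zeta+\eta H+\eta G}\quad(\iota=\kappa_0).$$
Give them output weights $w\zeta^2e_c/\eta$ and $-w\zeta^2e_c/\eta$, respectively. Their limiting contribution is
$$\frac{wGH\,e_ae_c^\top}{(1+\eta H/\zeta)(1+\eta(H+G)/\zeta)}.$$
Since $0\le G,H\le N$, this differs from the pack by at most $|w|GH\,\eta(2H+G)\le3WN^3\eta$. There are at most $N/2$ packs, so a large finite $R$ gives total error at most $2WN^4\eta$. All values and output weights are at most $WN^2/\eta$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

We begin with a decomposition and two rounding lemmas.

**Lemma B.1 (Layers).** Let $f$ be as in Theorem 4.1, let $M=2^L$, and put $E=\omega_k(f,1/M)+M^{-k}$. For each entry $f_{ac}$ there are real trigonometric polynomials $T_0,\dots,T_L$, with $\deg T_\ell\le2^\ell$, such that
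$$\Big\|f_{ac}-\sum_\ell T_\ell\Big\|_{L_\infty}\le CE,\qquad\sup_{\mathbb R^m}|T_\ell|\le C2^{k(L-\ell)}E.$$

*Proof.* Take $g$ from (T3) with $\delta=1/M$. Multiply it by a fixed smooth cutoff that equals $1$ on $\Omega$ and is supported in $(-1,2)^m$. Extend the result $2\pi$-periodically. Its $W^k_\infty$-norm is at most $CM^kE$. By (T1), it is within $C2^{-k\ell}M^kE$ of a trigonometric polynomial $S_\ell$ of degree at most $2^\ell$. Set $T_0=S_0$ and $T_\ell=S_\ell-S_{\ell-1}$. ∎

In the next two lemmas, $T$ is a real trigonometric polynomial of degree at most $U=2^\ell$ with $\sup|T|\le1$. Also, $t\ge0$ is an integer and $\tau=(k+1)t$.

For an integer $b\ge1$, let $\Xi=\{\xi\in\mathbb Z_{\ge0}^b:\|\xi\|_1\le b\}$. Then $b\le|\Xi|=\binom{2b}{b}\le4^b$. A *wave* is a function
$$\sum_{\alpha=0}^{b-1}\xi_\alpha\cos(\nu\cdot x-\theta+\alpha x_1),\qquad\xi\in\Xi,\quad\nu\in\mathbb Z^m,\quad\theta\in\{0,\pi/2\}.$$

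**Lemma B.2 (Rounding to Waves).** $T$ is uniformly within $C2^{-\tau}$ of a linear combination of at most $C(1+t)(U^m/b+U^{m-1})$ waves. The coefficients lie in $[-1,1]$, and $\|\nu\|_\infty\le U$ for each wave.

*Proof.* Let $I=\{-U,\dots,U\}^m\times\{0,\pi/2\}$ and $q=|I|$. By Parseval's identity,
$$T(x)=\sum_{(\nu,\theta)\in I}v_{\nu,\theta}\cos(\nu\cdot x-\theta)\qquad\text{with }\|v\|_2\le1.$$
Take the uniform grid on the torus with $7mU$ points per axis. It has $q'$ points, where $q\le q'\le Cq$. By (T2) and $\pi/7<1/2$, the supremum of any trigonometric polynomial of degree at most $U$ is at most twice its maximum on this grid.

Put $\gamma=2^{-\tau}q^{-1/2}$. Apply (T4) to $v/\gamma$ and the matrix of cosine values on the grid. This gives $z\in\mathbb Z^I$ with
$$\sup\Big|T-\gamma\sum z_{\nu,\theta}\cos(\nu\cdot x-\theta)\Big|\le C\gamma\sqrt{q'}\le C2^{-\tau},\qquad\|z\|_1\le\frac{\sqrt q}{\gamma}+q\le2^{\tau+1}q.$$
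Write the positive and negative parts of $z$ as $z^\pm=\sum_{i=0}^\tau2^iz^{\pm,i}$. Here $z^{\pm,i}\in\{0,1\}^I$ for $i<\tau$, and $z^{\pm,\tau}=\lfloor2^{-\tau}z^\pm\rfloor$. Each of these $2(\tau+1)$ vectors has $\ell_1$-norm at most $2q$.

Cut every line of $I$ in the $\nu_1$-direction into runs of $b$ consecutive indices, the last possibly shorter. There are at most $q/b+2(2U+1)^{m-1}$ runs. A nonnegative integer vector $u$ on a run is a sum of $\lceil\|u\|_1/b\rceil$ elements of $\Xi$. So each $z^{\pm,i}$ contributes at most $3q/b+2(2U+1)^{m-1}$ waves, each with coefficient $\pm2^i\gamma\in[-1,1]$. ∎

**Lemma B.3 (Rounding to Gaussians).** Let $h=2^{-t/2}/U$ and $X=h\mathbb Z\cap[-2-t,2+t]$. There are sets $S_i^\pm\subset X^m$ and numbers $0<w_i\le C$, for $0\le i\le\tau$, such that on $\Omega$
$$\Big|T(x)-\sum_{i=0}^\tau w_i\Big(\sum_{y\in S_i^+}e^{-U^2|x-y|^2}-\sum_{y\in S_i^-}e^{-U^2|x-y|^2}\Big)\Big|\le C2^{-\tau}.$$

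*Proof.* Let $g(x)=(U/\sqrt\pi)^me^{-U^2|x|^2}$. Convolution with $g$ multiplies the Fourier coefficient at $\nu$ by $e^{-|\nu|^2/(4U^2)}$. Hence $T=\widetilde T*g$, where
$$\widetilde T=\sum_{j\ge0}\frac1{j!}\Big(-\frac{\nabla^2}{4U^2}\Big)^jT.$$
By (T2), $\sup|\widetilde T|\le e^{m/4}$.

Fix $x\in\Omega$, and apply Poisson summation to the Schwartz function $\Phi(y)=\widetilde T(y)g(x-y)$:
$$h^m\sum_{y\in h\mathbb Z^m}\Phi(y)=T(x)+\sum_{\nu\in\mathbb Z^m\setminus\{0\}}\widehat\Phi(2\pi\nu/h).$$
Take $\sigma=2(k+1)+m$. The product rule and (T2) give $\|\partial_i^\sigma\Phi\|_{L_1(\mathbb R^m)}\le CU^\sigma$. Integration by parts bounds the last sum by
$$C(Uh)^\sigma\sum_{\nu\ne0}\|\nu\|_\infty^{-\sigma}\le C2^{-\tau}.$$

Since $Uh\le1$, we also have
$$(Uh)^m\sum_{y\in h\mathbb Z^m}e^{-U^2|x-y|^2/2}\le C. \tag{2}$$
Lattice points outside $X^m$ satisfy $|x-y|\ge1+t$. By (2), discarding them costs at most $Ce^{-(1+t)^2/2}\le C2^{-\tau}$.

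Finally, truncate the binary expansion of $e^{-m/4}|\widetilde T(y)|\in[0,1]$ after the digit of weight $2^{-\tau}$. By (2), this costs at most $C2^{-\tau}$. Let $S_i^\pm$ contain the $y\in X^m$ for which $\widetilde T(y)$ has sign $\pm$ and the digit of weight $2^{-i}$ is $1$. Take $w_i=2^{-i}e^{m/4}(Uh/\sqrt\pi)^m$. ∎

**Choice of scales.** We may assume that $N$ exceeds a constant, since otherwise $F=0$ suffices. If $r>N$, replace $r$ by $N$. If $r<2m+6$, replace $r$ by $1$, which changes $\delta$ by a bounded factor. Two cases remain: $r=1$ and $2m+6\le r\le N$.

Let $b=\lfloor\frac1{24}\log_2N\rfloor$. Let $M=2^L$ be the largest power of two with
$$M^m\le c_0Nrb,$$
where $c_0\in(0,1]$ is a small constant fixed below. The constants $C_1,C_2$ below do not depend on $c_0$. For large $N$, since $m\ge3$,
$$1\le b\le M\le(Nrb)^{1/3}\le N,\qquad4^b\le N^{1/12},\qquad1/M\le C\delta.$$
It therefore suffices to achieve error $CE$, with $E$ as in Lemma B.1. Note that $M^{-k}\le E\le C$.

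In each case we apply a rounding lemma to every normalized layer of every entry, with $t=L-\ell$. After restoring the normalizations, the total error is at most
$$CE+\sum_{t\ge0}C2^{kt}E\cdot2^{-(k+1)t}\le CE, \tag{3}$$
and all coefficients are at most $CM^kE$ in absolute value. It remains to realize the rounded sum.

**Case 1: $r=1$.** Use Lemma B.2. The rounded sum is $\sum_{j=1}^Jw_j\psi_j(x)e_{a_j}e_{c_j}^\top$, where $\psi_j$ is a wave with data $(\xi^j,\nu^j,\theta_j)$. Since $b\le M$,
$$J\le C\sum_{t\ge0}(1+t)\Big(\frac{2^{-tm}M^m}{b}+2^{-t(m-1)}M^{m-1}\Big)\le\frac{C_1M^m}{b}\le C_1c_0N.$$
Choose $c_0\le1/C_1$, so that $J\le N$.

Enumerate $[d]\times\Xi$ as $(a(\kappa),\xi(\kappa))$, $\kappa=1,\dots,\Gamma$. Then $b\le\Gamma\le dN^{1/12}$. Put $H=mM+2$ and $q_\kappa=1+(\kappa-\frac12)/\Gamma$. Fix a smooth $\chi$ supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac14,\frac14]$. Define
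$$\Psi(u,q)=\sum_{\kappa=1}^\Gamma e_{a(\kappa)}\,\chi\big(\Gamma(q-q_\kappa)\big)\sum_{\alpha=0}^{b-1}\xi(\kappa)_\alpha\cos\big(4\Gamma H(q-q_\kappa)+\alpha u\big).$$
The cutoffs have disjoint supports. So the derivatives of $\Psi$ up to order $\sigma$ are bounded by $\Lambda=Cb(\Gamma H)^\sigma$.

Let $\kappa_j$ be the index of $(a_j,\xi^j)$, and set
$$Q_j(x)=q_{\kappa_j}+\frac{\nu^j\cdot x-\theta_j}{4\Gamma H},\qquad O_j=w_je_{c_j}.$$
Set $O_j=0$ for $j>J$. On $\Omega$ we have $|\nu^j\cdot x-\theta_j|\le H$. Hence $Q_j(x)\in[1,2]$ and
$$\Psi(x_1,Q_j(x))=\psi_j(x)e_{a_j}.$$

Take the keys and values from Proposition 3.1 with $\sigma=12(k+2)$. Since $\Gamma H/\sqrt N\le CN^{-1/12}b^{1/3}$, the additional error is at most
$$N\cdot CM^kE\cdot b\,(\Gamma H/\sqrt N)^\sigma\le CE\,N^{-1}b^{1+\sigma/3}\le CE.$$
The values and output weights are at most $N^CC^{\sqrt N}$, which is at most $e^N$ for large $N$.

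**Case 2: $2m+6\le r\le N$.** Put $\rho=\lfloor r/(2d)\rfloor$. Then $\rho\ge r/(4d)$, $d\rho\le N/2$ and $d\rho+m+3\le r$.

Use Lemma B.3. The grid $X_\ell$ for layer $\ell$ satisfies
$$|X_\ell|\le C(1+t)2^{-t/2}M.$$
Cut $X_\ell$ into runs of $b$ consecutive points, the last possibly shorter. A *code* $\kappa$ is a level $\ell$ together with a nonempty subset $Y_\kappa$ of one of its runs. Put $\lambda_\kappa=4^\ell$. The number of codes is
$$\Gamma\le2^b\sum_\ell|X_\ell|\le C2^bM\le CN^{17/24}b^{1/3}.$$

Each set $S_i^\pm\subset X_\ell^m$ is a disjoint union of blocks $Y_\kappa\times\{z\}$, with at most one block for each run and each $z\in X_\ell^{m-1}$. The Gaussians of such a block sum to $G_\kappa(x_1)e^{-\lambda_\kappa|x'-z|^2}$. The total number of blocks is at most
$$C\sum_\ell(1+t)\Big(\frac{|X_\ell|^m}{b}+|X_\ell|^{m-1}\Big)\le\frac{CM^m}{b}.$$

Sort the blocks by output entry, code, digit $i$ and sign. There are at most $C(1+L)\Gamma$ classes, and all blocks in a class have the same coefficient. Split each class into packs of $\rho$ blocks, with at most one smaller pack. The number of packs satisfies
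$$J\le\frac{CM^m}{b\rho}+C(1+L)\Gamma\le C_2c_0N+o(N),$$
uniformly in $r$. Choose $c_0\le1/(4C_2)$. For large $N$ we then have $2J\le N$ and $d\rho+b\Gamma+1\le N$.

Apply Proposition 3.2 with $W=CN^k$ and $\eta=N^{-2k-4}$. The additional error is at most $CN^{-k}\le CE$. The values and output weights are polynomial in $N$, hence at most $e^N$ for large $N$. Together with (3), this proves the theorem. ∎

### B.2 Proof of Theorem 4.2

**Hard targets.** Fix a smooth $\phi$ supported in $(0,1)^m$ and equal to $1$ on $[\frac14,\frac34]^m$. For an integer $M\ge1$, let $I=\{0,\dots,M-1\}^m$ and $\gamma=c_1M^{-s}$. For a small constant $c_1\le1$, all the functions
$$f_\varsigma(x)=\gamma\sum_{\mu\in I}\varsigma_\mu\,\phi(Mx-\mu)\,e_1e_1^\top,\qquad\varsigma\in\{\pm1\}^I,$$
belong to $\mathcal H^s$.

Suppose that
$$\mathcal E_1(N,r,B)<2^{-m}\gamma/8. \tag{4}$$
For each $\varsigma$, choose $F\in\mathcal A(N,r,B)$ within this $L_1$ distance of $f_\varsigma$. Averaging over $u\in[\frac14,\frac34]^m$ gives a shift $u$ for which $g(\mu):=F_{11}((\mu+u)/M)$ satisfies
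$$M^{-m}\sum_{\mu\in I}|g(\mu)-\gamma\varsigma_\mu|\le\gamma/8.$$
Hence $\varsigma_\mu g(\mu)\ge\gamma/2$ for at least three quarters of the $\mu$.

Call $\Sigma\subset\{-1,0,1\}^I$ *adequate* if, for every such $g$, some member of $\Sigma$ agrees with $\operatorname{sign}g$ wherever $|g|\ge\gamma/2$. A fixed vector agrees in at least three quarters of its coordinates with at most $2^{0.82M^m}$ vectors $\varsigma$. So every adequate set satisfies
$$M^m\le C\log|\Sigma|. \tag{5}$$

The shift and scaling can be absorbed into the affine maps. Thus
$$g(\mu)=\sum_jo_j\frac{\sum_iv_i(\mu)e^{a_{ij}(\mu)}}{\sum_ie^{a_{ij}(\mu)}},\qquad a_{ij}(\mu)=\langle K_i(\mu),Q_j(\mu)\rangle,$$
where $K_i,Q_j,v_i$ are affine in $\mu$, and $|o_j|,|v_i(\mu)|\le B$ on $I$. We construct two adequate sets.

**First count: arbitrary weights and head dimension.** Expand $a_{ij}(\mu)=\sum_\alpha\theta_{ij\alpha}\mu^\alpha$ over monomials of total degree at most $2$. For $\mu\in I$, each $\mu^\alpha$ is an integer in $[0,M^2]$. So $e^{a_{ij}(\mu)}$ is a monomial of degree at most $CM^2$ in the variables $e^{\theta_{ij\alpha}}$.

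Clear the positive denominators. The sign of $g(\mu)$ is then the sign of a polynomial of degree at most $CNM^2$ in at most $CN^2$ variables. These variables are the $e^{\theta_{ij\alpha}}$, the $o_j$ and the coefficients of the $v_i$. By (T5), there is an adequate set with
$$\log|\Sigma|\le CN^2\log(NM). \tag{6}$$

**Second count: $r\le N$ and $B<\infty$.** Now take as variables the $o_j$ and the coefficients of $K_i,Q_j,v_i$. There are at most $CNr$ of them, and each $a_{ij}(\mu)$ is quadratic in them.

Put $\Lambda=\log(16N^2B^2/\gamma)$. For $z\le0$, define $\tilde e(z)=0$ if $z<-\Lambda$. Otherwise let $\tilde e(z)$ be the Taylor polynomial of $e^z$ at $0$ of degree $\Delta=\lceil e^2\Lambda\rceil$. The remainder on $[-\Lambda,0]$ is at most $\Lambda^{\Delta+1}/(\Delta+1)!\le e^{-\Lambda}$. Hence
$$|\tilde e(z)-e^z|\le e^{-\Lambda}\qquad(z\le0).$$

In each softmax column, subtract the largest score and replace the exponential by $\tilde e$. Call the resulting function $\tilde g$. Before the replacement, the unnormalized weights sum to at least $1$. The replacement changes them by at most $Ne^{-\Lambda}\le\frac12$ in $\ell_1$-norm. So the new denominators are positive, and the normalized weights change by at most $4Ne^{-\Lambda}$ in $\ell_1$-norm. It follows that
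$$|\tilde g(\mu)-g(\mu)|\le4N^2B^2e^{-\Lambda}=\gamma/4.$$
The sign vectors of the functions $\tilde g$ therefore form an adequate set.

To count them, first fix the signs of the $2N^3M^m$ quadratics
$$a_{ij}(\mu)-a_{i'j}(\mu),\qquad a_{ij}(\mu)-a_{i'j}(\mu)+\Lambda.$$
By (T5), there are at most $(CN^3M^m)^{CNr}$ possibilities. Each determines all maximizing indices and all branches of $\tilde e$. With these fixed, the sign of each $\tilde g(\mu)$ is that of a polynomial of degree at most $2N\Delta+2$. A second use of (T5), with $\Delta\le C\log(NBM)$, gives
$$\log|\Sigma|\le CNr\log(NM\log B). \tag{7}$$

**Conclusion.** Let $(W,A)=(N^2,N)$ for the first count, and $(W,A)=(Nr,N\log B)$ for the second. In both cases $A\ge2$ and $W\le A^2$. By (5)–(7), assumption (4) implies
$$M^m\le CW\log(MA).$$
Take $M=\lceil(C_3W\log A)^{1/m}\rceil$ with $C_3\ge1$. Then $\log(MA)\le C(1+\log C_3)\log A$, so the inequality fails when $C_3$ is a large enough constant. Hence (4) is false for this $M$, and
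$$\mathcal E_1(N,r,B)\ge c(W\log A)^{-s/m}.$$
Take the stronger of the two bounds. If $r>N$ or $B=\infty$, the first already gives the claim. ∎

### B.3 Proof of Theorem 4.4

Cross-attention is a special case of (1) in the $2m$ variables $(x,y)$. The argument of Appendix B.2 with the first count, and with $2m$ in place of $m$, gives the lower bound.

For the upper bound we may assume $N\ge2m$. Put $P=\lfloor(N/(2m))^{1/m}\rfloor$ and $I=\{0,\dots,P-1\}^m$. Apply (T1) on $[1,e]^{2m}$ after taking exponentials of the coordinates. This shows that $f$ is within $CP^{-s}$ of
$$p(x,y)=\sum_{\alpha,\beta\in I}(A^+_{\alpha\beta}-A^-_{\alpha\beta})\,e^{\alpha\cdot x+\beta\cdot y},$$
where the matrices $A^\pm_{\alpha\beta}\in\mathbb R^{d\times n}$ may be chosen with strictly positive entries.

For $(\alpha,a)\in I\times[d]$, use the key $(e_{\alpha,a};\ \alpha\cdot x+\log\eta)$ and the value $e_a/\eta$. This takes $dP^m\le N/2$ tokens. Give the other $\zeta\ge1$ tokens key $0$ and value $0$.

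For each $\beta\in I$, $c\in[n]$ and sign $\pm$, use the query
$$\Big(\big(\beta\cdot y+\log(A^\pm_{\alpha\beta})_{ac}\big)_{\alpha,a};\ 1\Big)$$
with output weight $\pm\zeta e_c$. This takes $2nP^m\le N$ queries, and the rest have output weight $0$.

As $\eta\to0$, the column for $(\beta,c,\pm)$ converges uniformly to $\zeta^{-1}\sum_\alpha e^{\alpha\cdot x+\beta\cdot y}A^\pm_{\alpha\beta}e_c$. The output therefore converges uniformly to $p$. A small $\eta$ gives error at most $CP^{-s}\le CN^{-s/m}$. ∎
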